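# Matching in Multi-arm Bandit with Collision: A Short Proof by Asynchronous Deferred Acceptance

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Fang proved that agents who observe only their own rewards and collisions can learn the optimal stable matching with regret $O(MK\log T/\Delta^2)$. Their algorithm, ML-ETC, divides the agents into layers and uses deliberate collisions to agree on when each layer starts the Gale–Shapley procedure. We give a short proof based on the observation that no common start is needed: it is enough that an agent gives up an arm only after losing it to someone who has finished learning. This yields their bound, with a smaller additive term, for a four-line algorithm without messages or layers. The same argument proves their theorem for ML-ETC itself, with the original constants.

## 1 Introduction

In a decentralized matching market, participants must learn what they want while competing for it. A rejection is then hard to interpret, because the winner may intend to stay or may only be experimenting. This paper shows that once the two cases can be told apart, logarithmic regret follows quickly.

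We use the model of [11]. There is a set $\mathcal M$ of $M$ agents and a set $\mathcal A=\{1,\dots,K\}$ of $K\ge M$ arms. The agents know $M$, $K$ and the horizon $T$. We exclude the trivial cases $K=1$ and $T=1$. Each arm $k$ has a strict ranking $\succ_k$ of the agents, unknown to them.

At every step each agent pulls one arm. Among those who pull $k$, the highest ranked agent $j$ wins and receives an independent sample from a fixed distribution with mean $u_{jk}\in[0,1]$. The others *collide* and receive zero. The distributions are 1-sub-Gaussian, which includes all distributions on $[0,1]$. An agent observes only her own reward and her own collision indicator $C_j(t)$. The gap $\Delta=\min_j\min_{k\ne k'}|u_{jk}-u_{jk'}|$ is positive and unknown.

Let $a_j^*$ be the arm of agent $j$ in the agent-optimal stable matching, and let $I_j(t)$ be the arm she pulls at step $t$. The optimal regret is

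$$Reg(T)=T\sum_{j}u_{ja_j^*}-\mathbb E\Big[\sum_{t=1}^T\sum_j(1-C_j(t))\,u_{jI_j(t)}\Big].$$

We use only two properties of $a^*$. The arms $a_j^*$ are distinct, and there is no *blocking pair*: if $k=a_j^*$, no agent $i$ has both $i\succ_k j$ and $u_{ik}>u_{ia_i^*}$.

Write $r_0=\lceil 32/\Delta^2\rceil$ and $\ell=\lceil\log T\rceil$. The main theorem of [11] states that ML-ETC satisfies

$$Reg(T)\le MKr_0\ell+MC_1+MC_2+MC_3,\tag{1}$$

where

$$C_1=MK+M^4K^2\lceil\log_2M\rceil,\qquad C_2=(r_0+M)\Big(\frac{KM^2(M-1)}2+M^2+KM\Big),\qquad C_3=2MKr_0 .$$

### 1.1 Our Main Contribution

We prove both that (1) is attainable in this model and that ML-ETC attains it.

Section 2 is a complete proof of the first statement. Each agent has a reserved time slot on each arm, and she ignores collisions outside her slots. This one rule replaces the exchange of rankings, the communication graph, the layers and the consensus rounds. It also reduces $C_1+C_2$ to $KM^2$ (Theorem 1).

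Section 3 proves the theorem for ML-ETC from the same two lemmas (Theorem 2). The argument in [11] uses the existence and uniqueness of an "outer closed circle" in a directed graph, the optimality of Gale–Shapley within each layer, and the fact that lower layers do not affect the optimal stable arms of higher ones. Here a layer is the shortest common prefix of the arms' rankings, and a single invariant covers the whole run. Stable matchings of submarkets never appear.

The only outside fact in the proofs is the standard tail bound: an average of $n$ i.i.d. 1-sub-Gaussian variables deviates from its mean by at least $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$.

Table 1. Three ways to obtain $O(MK\log T/\Delta^2)$ optimal regret in a general market.

| Algorithm | Feedback | When an agent stops exploring |
|---|---|---|
| ML-ETC [11] | own rewards and collisions | with her layer, after a consensus protocol |
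| ETGS [5] | also the winner of every arm | with everyone, after a public signal |
| Slot-ETC (Section 2) | own rewards and collisions | on her own |

### 1.2 Related Work

The regret analysis of matching bandits begins with Liu, Mania and Jordan [8]. For general markets, Phased-ETC [1] needs no messages, but its bound has a factor $\log^{1+\epsilon}T$ and a term exponential in a power of $1/\Delta$. Logarithmic optimal regret was obtained independently in [11] and by Kong and Li [5]. The algorithm of [5] is much simpler than ML-ETC, but it observes the whole matching, so it does not give (1) in the present model. The sharper bounds of [7] also use public outcomes. Gao et al. [4] dispense with the common clock and obtain $O(K^2\log T/\Delta^2)$.

The closest relative of Slot-ETC is the AETDA algorithm of Kong and Li [6]. There too, exploring and exploiting agents coexist, and an agent deletes an arm claimed by someone whom the arm prefers. A platform or a communication stage tells her when to do so. Testing for occupied arms at reserved times appears in the communication stages of [10] and [11]. Our observation is that the exploration schedule already provides these tests, so no such stage is needed.

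Several other ingredients are borrowed. Indexing agents by their rank on one arm and exploring in staggered cycles are standard [2, 5, 10, 11]. The stopping test and the good event in Lemma 1 are those of [11]. Lemma 2(a) is the optimality argument of Gale and Shapley [3], whose insensitivity to the order of proposals is classical [9]. Our account of ML-ETC and of its analysis follows the main text of [11], which leaves the detailed proofs to a supplement.

## 2 The Slot-ETC Algorithm

### 2.1 Brief Introduction

Identify the arms with the residues modulo $K$. The *own arm* of the agent with index $j$ at step $t$ is $j+t \bmod K$. She keeps a list $S_j$, initially equal to $\mathcal A$.

**Algorithm 1** Slot-ETC, for one agent

1. In steps $1,\dots,M$, pull arm 1 until winning it, and arm 2 afterwards. Take the time of that win as the index $j$.
2. At all later steps, apply this rule: **on colliding at the current own arm, delete it from $S_j$. Ignore all other collisions.**
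3. *Explore.* Pull the own arm, in rounds of $K\ell$ steps, until $S_j$ is sorted at the end of a round.
4. *Propose.* Freeze the empirical means. From now on, pull the empirically best arm in $S_j$ (the own arm if $S_j$ is empty).

An agent's index is her rank on arm 1. Hence different agents have different own arms at every step.

To define "sorted", note that after $r\ge1$ rounds every arm $k$ still in $S_j$ has given agent $j$ exactly $r\ell$ rewards, since a collision would have deleted it. Let $\hat u_{jk}(r)$ be their average. The list is *sorted* if

$$|\hat u_{jk}(r)-\hat u_{jk'}(r)|>2\varepsilon_r\quad\text{for all distinct }k,k'\in S_j,\qquad\text{where }\ \varepsilon_r=\sqrt{\frac{2\log T}{r\ell}}.\tag{2}$$

### 2.2 Regret Analysis

**Theorem 1.** *If all agents run Slot-ETC, then*

$$Reg(T)\le MKr_0\ell+KM^3+MC_3 .$$

*In particular (1) holds, because $KM^2\le C_2$.*

For each pair $(j,k)$, draw in advance the sequence of rewards for $j$'s winning exploration pulls of $k$. Then $\hat u_{jk}(r)$ is defined for every $r$, whatever the agents do. Let

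$$\mathcal E=\big\{\,|\hat u_{jk}(r)-u_{jk}|<\varepsilon_r\ \text{ for all } j,\ k \text{ and } 1\le r\le r_0\,\big\}.$$

For convenience, we let every run continue beyond step $T$.

**Lemma 1.** *(a) On $\mathcal E$, a list that is sorted after $r\le r_0$ rounds has its empirical means in the true order, and every list is sorted after $r_0$ rounds.*

*(b) Fix $\tau$. Suppose that on $\mathcal E$, at every step after $\tau$, each agent $j$ wins an arm of mean at least $u_{ja_j^*}$. Then $Reg(T)\le M\tau+MC_3$.*

*Proof.* (a) A difference of two empirical means has error less than $2\varepsilon_r$, so (2) forces the correct sign. Since $\varepsilon_{r_0}\le\sqrt{2/r_0}\le\Delta/4$, after $r_0$ rounds every absolute difference exceeds $\Delta-2\varepsilon_{r_0}\ge2\varepsilon_{r_0}$.

(b) Each of the $MKr_0$ conditions in $\mathcal E$ fails with probability at most $2e^{-r\ell\varepsilon_r^2/2}=2/T$. Thus $\Pr[\neg\mathcal E]\le C_3/T$. The regret is at most $M\tau$ on $\mathcal E$ and at most $MT$ otherwise. □

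The second lemma is deterministic. Consider any run in which each agent has a list that starts as $\mathcal A$ and only shrinks. An agent may become a *proposer* at any time, and from then on she always pulls her truly best arm in her list. The other agents may pull anything. The only requirement is:

> **(D)** An agent deletes an arm only at a step in which she loses it to a proposer.

**Lemma 2.** *As long as (D) is obeyed, the following hold for every agent $j$.*

*(a) $a_j^*\in S_j$.*

*(b) The number of arms she has deleted is at most the number of proposers other than herself.*

*Proof.* (a) Consider the first step in which some agent $j$ deletes $k=a_j^*$. She loses it to a proposer $i\succ_kj$. Agent $i$ chose $k$ while $a_i^*\neq k$ was still on her list, so $u_{ik}>u_{ia_i^*}$. This is a blocking pair, a contradiction.

(b) The highest ranked proposer pulling an arm cannot delete it, so she pulls it again at the next step. Hence, once $j$ deletes $k$, arm $k$ is always pulled by some proposer ranked above $j$. Different arms need different proposers. □

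*Proof of Theorem 1.* Assume $\mathcal E$. By Lemma 1(a), every agent finishes exploring by step $M+Kr_0\ell$, and she is a proposer from the moment she finishes. Condition (D) holds because an exploring agent never pulls another agent's own arm. By Lemma 2(b), there are at most $M(M-1)$ deletions in total.

Cut the time after step $M+Kr_0\ell$ into blocks of $K$ steps. One of the first $M(M-1)+1$ blocks contains no deletion, so nobody changes arms during it. An agent who collided in this block would therefore collide at all $K$ of its steps. At one of them her arm is her own arm, and she would delete it. So the block has no collisions, and the same pulls repeat forever.

By Lemma 2(a), each agent $j$ then holds an arm at least as good as $a_j^*$. Apply Lemma 1(b) with

$$\tau=M+Kr_0\ell+KM(M-1)\le Kr_0\ell+KM^2 .\qquad\square$$

## 3 The ML-ETC Algorithm

We now restate ML-ETC and show that it is another way of enforcing (D).

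### 3.1 Layers and Communication Protocol

In layer $p$ there remain agents $\mathcal R_p$ and arms $\mathcal A_p$, starting from $\mathcal R_1=\mathcal M$ and $\mathcal A_1=\mathcal A$. Call a nonempty set $X\subseteq\mathcal R_p$ a *common prefix* if every arm in $\mathcal A_p$ ranks all of $X$ above all of $\mathcal R_p\setminus X$. The set $\mathcal R_p$ is one. Common prefixes are initial segments of a single ranking, so they are nested. The smallest is the set $\mathcal M_p$ of *leaders*, and the other remaining agents are *followers*.

**Proposition 1.** *If a nonempty set $X\subseteq\mathcal R_p$ omits a leader, then $i\succ_kj$ for some $i\in\mathcal R_p\setminus X$, $j\in X$ and $k\in\mathcal A_p$.*

*Proof.* Otherwise $X$ is a common prefix, and so it contains $\mathcal M_p$. □

**Remark.** These are the leaders of [11]. That paper draws an edge $i\to j$ when $i\succ_kj$ for some $k\in\mathcal A_p$, and takes the strongly connected set with no entering edge. A nonempty set has no entering edge exactly when it is a common prefix. The set $\mathcal M_p$ is strongly connected, by Proposition 1 applied to the agents unreachable from a given leader. No larger prefix is, because no edge enters $\mathcal M_p$.

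To send a bit from $i$ to $j$ over arm $k$, agent $j$ pulls $k$, agent $i$ pulls $k$ exactly when the bit is 1, and everyone else avoids $k$. The collision indicator of $j$ equals the bit if $i\succ_kj$, and equals 0 otherwise.

### 3.2 Initialization Phase

The procedure in line 1 of Algorithm 1 is run on each arm in turn. After these $MK$ steps, every agent knows her index and her rank on every arm.

Then come $M$ sweeps. In each sweep, for every triple $(i,j,k)$, agent $i$ sends to $j$ over $k$ the entries she knows of the $K\times M$ table of rankings. Blanks are coded by zeros, so a failed transmission conveys nothing false. An entry takes $\lceil\log_2M\rceil$ bits. (There are $M$ symbols including the blank, since the receiver's own index need not be sent.) The phase therefore lasts at most

$$MK+M\cdot M^2K\cdot KM\lceil\log_2M\rceil=C_1\quad\text{steps.}$$

### 3.3 Multi-layered Exploration and Communication Phase

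Each layer starts with communication. As specified in the text of [11, Section 2.4], exploration takes place only after an unsuccessful communication. Samples are kept from one layer to the next.

**Communication.** A leader sets her flag to *ready* if $\mathcal A_p$ is sorted for her in the sense of (2). Nobody is ready before the first exploration round. There follow $|\mathcal M_p|$ sweeps, each with one step for every arm $k\in\mathcal A_p$ and every pair of ranks $1\le a<b\le M$. In that step the agent of rank $a$ on $k$, if she is a leader, sends her flag, with 1 meaning "not ready". The agent of rank $b$ listens if she is in $\mathcal R_p$. A leader who hears "not ready" adopts that flag. A follower copies each flag she receives from a leader.

**Exploration, if the final flag is "not ready".** For one round of $|\mathcal A_p|\ell$ steps, the remaining agents cycle through $\mathcal A_p$ with distinct offsets, given by their order in $\mathcal R_p$. Then they communicate again.

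**Matching, if the final flag is "ready".** For $|\mathcal M_p|^2$ steps, each leader pulls her empirically best undeleted arm of $\mathcal A_p$ and deletes it on collision, while the followers pull arbitrary arms. The leaders then commit to their arms forever. In the next $(|\mathcal R_p|-|\mathcal M_p|)|\mathcal A_p|$ steps, each follower probes each arm of $\mathcal A_p$ while the other followers avoid it, and deletes it on collision. The followers enter layer $p+1$ with the arms they have kept.

### 3.4 Regret Analysis

**Theorem 2** (Theorem 1 of [11]). *If all agents run ML-ETC, then (1) holds.*

*Proof.* Assume $\mathcal E$, and let $S_j$ be the set of arms that $j$ has not deleted. We regard a leader as a proposer from the start of her matching stage. We show by induction that the following holds when layer $p$ begins:

> Condition (D) has been obeyed. The committed agents occupy the arms outside $\mathcal A_p$, one on each. The agents of $\mathcal R_p$ begin the layer together, know $\mathcal R_p$, and all have the list $\mathcal A_p$.

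This is clear for $p=1$. It implies that $|\mathcal A_p|\ge|\mathcal R_p|$ and that committed agents do not disturb layer $p$.

*The leaders are known.* Fix a leader. During initialization, let $X$ be the set of agents in $\mathcal R_p$ who do not yet know all her ranks. By Proposition 1, every sweep shrinks $X$ until it is empty. So each remaining agent knows the ranks of all leaders of layers $1,\dots,p$. She strikes out the earlier leaders and reads the rankings of $\mathcal A_p$ from the top, until they first show the same set. This set is $\mathcal M_p$, and she meets no blank on the way.

*The flags agree.* If all leaders start ready, only "ready" is ever sent. Otherwise, let $X$ be the set of ready leaders. While $X$ is nonempty, Proposition 1 gives a remaining agent outside $X$ who outranks a member of $X$ on an arm of $\mathcal A_p$. She must be a leader, so she is not ready, and the next sweep shrinks $X$. Thus $X$ is empty after $|\mathcal M_p|-1$ sweeps, and the last sweep informs the followers.

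Consequently the remaining agents explore together, without collisions, until all leaders have sorted lists. By Lemma 1(a), this happens once at most $r_0$ rounds have been played over all layers so far, and the leaders' orders are then correct.

*The leaders settle.* In the matching stage, a leader or a probing follower can lose an arm of $\mathcal A_p$ only to a leader, so (D) holds. Put $m=|\mathcal M_p|$. Each leader has already deleted one arm for each committed agent, so by Lemma 2(b) she deletes at most $m-1$ more. Since $m(m-1)<m^2$, there is a step among the first $m^2$ in which no leader collides. From then on the leaders stay on $m$ distinct arms. Every follower's probes fail on exactly these arms, which completes the induction.

*Counting steps.* There are at most $r_0$ exploration rounds, each of length at most $K\ell$. There are at most $r_0$ unsuccessful and $M$ successful communications. Each lasts at most $KM^2(M-1)/2+M^2+KM$ steps, including any matching stage. Hence after step

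$$\tau=C_1+Kr_0\ell+C_2$$

all agents are proposers on distinct arms. By Lemma 2(a), the arm of each agent $j$ is at least as good for her as $a_j^*$. Lemma 1(b) now gives (1). □

## 4 Further Discussion

**The role of communication.** In the analysis, the messages and layers of ML-ETC serve to ensure that no arm is abandoned because of a passing explorer. Slot-ETC ensures this with the common clock alone. In exchange, a deletion may wait up to $K$ steps for its slot, which is the source of the term $KM^3$.

**Individual regret.** Both proofs find a time $\tau$ after which, on $\mathcal E$, no agent has positive regret. The regret of each single agent is therefore at most $\tau+C_3$.

**The leading term.** We have kept the stopping test of [11], so the term $MKr_0\ell$ is unchanged. Tests that separate only the relevant arms lead to a better dependence on the gaps [5, 6, 7]. We have not analyzed them in combination with the slot rule.
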